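# Minimax rates in exponential family regression for data linked from several files

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linked data sets are often assembled from more than two sources. We determine the minimax risk for the parameter of a generalized linear model whose response lies in one file and whose covariates are spread over $L$ others. Records are i.i.d., and the covariates are bounded, of fixed dimension and of unknown distribution. Linkage is one-to-one within known blocks of sizes $n_j$, and up to $k$ of the $n$ records are mismatched by a mechanism that may depend on the data. For the models considered, the risk is of order
$$n^{-1}+\min\Big\{(k/n)^2,\ \big(\textstyle\sum_j n_j^{-\kappa}\big)^{-1}\Big\}.$$
The exponent $\kappa$ vanishes for $L\le2$. For $L\ge3$ it equals $0$ in Gaussian regression, $\lceil L/2\rceil-1$ in Poisson regression, $\lfloor L/2\rfloor$ in logistic regression, and $L-2$ in probit regression. The Poisson bounds match up to a factor subpolynomial in the largest block size. We also find $\kappa$ for binomial response with any analytic inverse link of positive derivative. The possible limits of $\kappa/L$ are exactly $0,\frac12,\frac23,\frac34,\dots$ and $1$. For binomial models with $\kappa<L-2$, the upper bound requires a small parameter ball and a generic offset. In logistic regression only the first restriction matters, and only for odd $L\ge5$, where it cannot in general be dropped.

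*Keywords:* Record linkage, Multiple files, Broken Sample Problem, Generalized linear models, Minimax rates

## 1 Introduction

A regression analysis may draw its outcome from a survey and its covariates from tax, education and health registers. Without a common identifier, these files are joined by record linkage. Candidate links are confined to blocks of records that agree on a few matching variables, and some of the links within a block will be wrong. The resulting bias has been studied since Neter et al. [1].

For two files and exponential family response, Wang, Ben-David and Slawski [2] compare two remedies. Their $\ell_1$-penalized estimator works when mismatches are rare. The Lahiri–Larsen estimator [3, 4] tolerates arbitrary shuffling within blocks, and they argue that its squared error is of order $1/K$ for $K$ blocks. They also point out that their formulation can be applied to more than two files. This leaves open how well any method can do, and how the answer changes as files are added.

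With several files, mismatches also obscure the joint distribution of the covariates. Linear regression uses only pairwise features of this distribution. The score equations of a nonlinear model use all files at once.

**Contributions.** We derive the minimax rate in terms of the number of mismatches and the block sizes, for any fixed number of files (Theorem 1, under the conditions of §2.2). Three findings enter.

1. A shuffled block of size $m$ is worth $m^{2-r}$ correctly linked records for estimating an interaction among $r$ files (Proposition 1 and Theorem 2).
2. For binomial response, the number of files that an unbiased estimating function must involve jointly is determined by the identities that connect the link to exponential polynomials (§2.1 and Theorem 3).
3. This yields the exponent for every analytic link. As a function of $L$ it grows with slope $1-1/q$, where $q$ is the least number of exponentials in such an identity (Corollary 1).

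In particular, the rate $1/K$ is unattainable in Poisson, logistic and probit regression once there are three covariate files and the blocks are large.

**Related work.** Kim and Chambers [5] extend the bias corrections of [3, 6] to multiple linkages under a model for the linkage errors. Work on two files includes [7, 8, 9, 10].

A single shuffled block with two files is the broken sample of [11, 12]. Sharp detection thresholds appear in [13], and thresholds for shuffled linear regression in [14]. Closest to our block estimator is the work of Bi, Schmitzer and Stier [15], who obtain the rate $1/K$ uniformly over large block sizes, for two files with known marginals. We are not aware of published minimax rates for regression on more than two linked files.

Several ideas are borrowed. Orthogonal expansions of permuted likelihoods are used in [12, 13, 16]. Extracting a common component from the law of each record is the blanket argument of [17]. Reweighting a residual by an exponential factor is familiar in count and logistic models [18, 19]. The contrast between squared and other losses when few attributes are seen together appears in [20]. The proof of Theorem 3 uses the classical duality between polynomial modules and exponential solutions of differential equations [21].

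### 1.1 Problem Statement

There are $n$ units with i.i.d. records
$$Z_i=(Z_i^0,\dots,Z_i^L)=(y_i,x_i^1,\dots,x_i^L).$$
Component $l$ is stored in file $l$, and each covariate file holds at least one covariate. The vector $x=(1,x^1,\dots,x^L)\in\mathbb R^d$ has an unknown law $P$. Given $x$, the response has density $p_{\eta^*}$, where $\eta^*=\eta_0+x^\top\beta^*$ and $\eta_0$ is a known offset. We consider three classes of models, with known dispersion.

- **(M1)** Binomial response with $M\ge1$ trials and success probability $h(\eta)$. Here $h$ is real analytic on an open interval, with $0<h<1$ and $h'>0$.
- **(M2)** Gaussian response with identity link, or Gamma response with log link. The reciprocal link is also allowed if the Gamma shape $\nu$ exceeds $2$.
- **(M3)** Poisson response with log link.

The units are divided into fixed, known blocks $G_1,\dots,G_K$ of sizes $n_1,\dots,n_K$. The analyst sees the linked file with rows
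$$\big(Z^0_{\pi_0(i)},\dots,Z^L_{\pi_L(i)}\big),\qquad 1\le i\le n,$$
where the permutations $\pi_l$ preserve every block. Row $i$ is a *mismatch* unless $\pi_0(i)=\dots=\pi_L(i)$. A *mechanism* is any rule, possibly randomized, that chooses the permutations from the records and never produces more than $k\le n$ mismatches. We study
$$\mathcal R=\inf_{\widehat\beta}\ \sup_{\beta^*,\,P,\,\text{mechanism}}\mathbf E\|\widehat\beta-\beta^*\|_2^2,$$
where $(\beta^*,P)$ ranges over the class given by assumption (A) in §2.2.

**Outline.** The estimators and the main result are in §2. The two results behind the lower bound are stated in §3. Existing methods are discussed in §4, and §5 concludes. Proofs are in the appendix.

### 1.2 Notation

We put $\alpha=k/n$, $n_{\max}=\max_jn_j$, and
$$K_r=\sum_{j=1}^Kn_j^{2-r},\qquad\text{so that}\quad n=K_1\ge K=K_2\ge K_3\ge\cdots.$$
The *margins* of a block are the $L+1$ multisets $\{Z_i^l:i\in G_j\}$. No mechanism changes them.

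A function of a record has *order at most $r$* if it is a sum of terms that each depend on at most $r$ files, counting the response file. Given a product measure, $f=\sum_Sf_S$ is the Hoeffding decomposition of $f$ over sets $S$ of files.

For a candidate $\beta$ we write $\eta=\eta_0+x^\top\beta$ and $\eta_A=\sum_{l\in A}(x^l)^\top\beta^l$. Expectation over $y\sim p_\eta$ is denoted by $\mathbf E_\eta$. The grid $U_N$ consists of $N\ge2$ equally spaced points from $-1$ to $1$. Constants $c,C$ may depend on the model and on $L,d,\eta_0,B,\sigma_{\min}$, but not on $n$, $k$ or the blocks.

## 2 Estimation of the regression parameter

### 2.1 Approach

Joint moments can be estimated from the way in which block totals of different files fluctuate together.

**Proposition 1.** *Let $S$ be a set of at most $r$ files, and let $g_l$ be a function of $Z^l$ for $l\in S$. Suppose that $|g_l|\le1$ for $l\geq1$, and that $\mathbf E|g_0|^p\le C_0$ for some $p>2$ if $0\in S$. Then a bounded function of the block margins estimates $\mathbf E\prod_{l\in S}g_l$ with mean squared error at most $C/K_r$. Both $C$ and the bound on the estimator depend only on $L,p,C_0$.*

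We therefore look for an unbiased estimating function of low order. The usual choice $x(y-\mathbf E_\eta y)$ has order at most $L\vee2$. It can be improved when the model satisfies an identity of the following kind.

**Definition.** A *relation* is a nonzero function
$$R(y,\eta)=\sum_{a=1}^qe^{\lambda_a\eta}\sum_{i=0}^{v_a}c_{ai}(y)\,\eta^i\qquad\text{with}\qquad\mathbf E_\eta R(y,\eta)=0\ \text{ for all }\eta. \tag{1}$$
The $\lambda_a$ are distinct complex numbers and the coefficients are complex. Each top coefficient $c_{av_a}$, which may be zero, must not depend on $y$. We say that $R$ has $q$ *frequencies* and *degree* $v=\sum_av_a$.

For example, $y-\eta$ is a Gaussian relation with $(q,v)=(1,1)$. The Poisson relation $y-e^\eta$ has $(q,v)=(2,1)$, and the logistic relation $y-(M-y)e^\eta$ has $(q,v)=(2,2)$. Every relation depends on $y$, so $v\ge1$.

Under (M1), let $\tau_*$ be the largest integer $\tau\ge1$ such that some relation satisfies $q\tau+v\le L-1$. If there is none, put $\tau_*=0$. Define
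$$\kappa=\begin{cases}(L-2-\tau_*)\vee0&\text{under (M1)},\\ 0&\text{under (M2)},\\ \lceil L/2\rceil-1&\text{under (M3)}.\end{cases} \tag{2}$$

We now give estimating functions $\psi_\beta$ of order at most $\kappa+2$. The coordinates belonging to file $l$ are denoted by $\psi^l_\beta$. The coordinate for the intercept is formed like those of file 1, with $x^1$ replaced by $1$ in the leading factor.

*Binomial response.* If $\tau_*=0$, take $\psi_\beta=x(y-Mh(\eta))$. Otherwise take a relation attaining $\tau_*$. For each $l$, choose disjoint sets $A_1,\dots,A_q\subset\{1,\dots,L\}\setminus\{l\}$ with $|A_a|=\tau_*+v_a$, and put
$$\psi^l_\beta=x^l\operatorname{Re}\Big\{\exp\Big(-\sum_a\lambda_a\eta_{A_a}\Big)R(y,\eta)\Big\}. \tag{3}$$
In the $a$-th term of $R$, the weight cancels the dependence of $e^{\lambda_a\eta}$ on the files in $A_a$. The polynomial factor adds at most $v_a$ files to each summand. Hence the order is at most $L-\tau_*$.

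*Gaussian and Gamma response.* There is a statistic $g$ with $\mathbf E_\eta g(y)=\eta$, namely $y$, $\log y$ plus a constant, or $(\nu-1)/(\nu y)$. Take $\psi_\beta=x(g(y)-\eta)$.

*Poisson response.* Let $\varpi(w)=\sum_tc_tw^t$ be a polynomial whose derivative approximates $1/w$. For each $l$, choose a set $A\ni l$ of $\lceil L/2\rceil$ covariate files, and put
$$\psi^l_\beta=x^l\Big\{\sum_tc_t\,y(y-1)\cdots(y-t+1)\,e^{-t\eta_A}-\varpi(e^{\eta-\eta_A})\Big\}. \tag{4}$$
The two parts involve at most $\lceil L/2\rceil+1$ and $\lfloor L/2\rfloor+1$ files.

The *block estimator* minimizes over $\beta$ the norm of an estimate of $\mathbf E\psi_\beta$ built from Proposition 1. When mismatches are rare, we use instead a bounded estimating function on the linked file as it stands.

### 2.2 Analysis

**Assumptions and Conditions.**

- **(A)** $\|x\|_\infty\le1$, $\mathbf E[xx^\top]\succeq\sigma_{\min}I_d$, and $\|\beta^*\|_1\le B$. Here $0<\sigma_{\min}\le1/6$ and $B>0$, and $[\eta_0-B,\eta_0+B]$ lies in the open interval on which the model is defined.
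- **(C)** If the model is (M1) and $\tau_*\ge1$, then $\eta_0\notin\mathcal D$ and $B\le B_0$. The discrete set $\mathcal D$ depends on the model and $L$. The constant $B_0>0$ depends also on $d,\eta_0,\sigma_{\min}$. Both are specified in Appendix A.1.

**Theorem 1.** *Assume (A), define $\kappa$ by (2), and let*
$$\rho_n=\frac1n+\min\Big\{\frac{k^2}{n^2},\ \frac1{\sum_jn_j^{-\kappa}}\Big\}.$$

*(a) Under (M1), (M2) or (M3), condition (C) implies $\mathcal R\le C\rho_n$.*

*(b) Under (M1) or (M2), $\mathcal R\ge c\rho_n$. Under (M3), $\mathcal R\ge c_\epsilon n_{\max}^{-\epsilon}\rho_n$ for every $\epsilon>0$.*

*If $k=n$, part (b) holds even when the files are known to be shuffled independently and uniformly within blocks.*

**Corollary 1.** *(a) For $L\le2$ we have $\kappa=0$. For $L\ge3$ the standard models give the following values.*

| Model | $\kappa$ | Restriction imposed by (C) |
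|---|---|---|
| Gaussian, Gamma as in (M2) | $0$ | none |
| Poisson | $\lceil L/2\rceil-1$ | none |
| Binomial, logit | $\lfloor L/2\rfloor$ | $B\le B_0$ if $L\ge5$ |
| Binomial, probit or complementary log-log | $L-2$ | none |

*(b) Under (M1), let $q_*$ be the least number of frequencies in a relation, with $q_*=\infty$ if there is none. Then*
$$\kappa=(1-1/q_*)L+O(1)\qquad\text{as }L\to\infty.$$
*Every value $q_*\in\{1,2,\dots,\infty\}$ occurs for binary response.*

*(c) For binary response, $\kappa$ is bounded in $L$ if $h$ is rational. Otherwise $\kappa\ge\lceil L/2\rceil-1$.*

To illustrate, take blocks of equal size $m$, keep $k/n$ bounded away from zero, and assume (M1) or (M2) together with (C). Then uniformly consistent estimation is possible if and only if $m=o(n^{1/(\kappa+1)})$. With ten covariate files the thresholds are $n$ for linear, $n^{1/6}$ for logistic and $n^{1/9}$ for probit regression.

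The next result describes the role of (C) in the most important case.

**Proposition 2.** *For the logit link and any $B$, the upper bound of Theorem 1 holds with exponent $\lceil L/2\rceil$. Thus (C) is unnecessary for even $L$.*

*Conversely, let $L\ge5$ be odd, let $M=1$, and let every covariate file hold at least two covariates. For each $B>0$ and all sufficiently small $\sigma_{\min}$, the lower bound also holds with exponent $\lceil L/2\rceil=\kappa+1$.*

The factor $n_{\max}^{-\epsilon}$ in the Poisson bound cannot be replaced by a constant when $L\ge3$. In (4), take $A=\emptyset$, let $\varpi$ approximate the logarithm within $\epsilon$, and replace $\varpi(e^\eta)$ by $\eta$. This gives a function of order two with bias $O(\epsilon)$, and the argument of Appendix A.1 yields $\mathcal R\le C\epsilon^2+C_\epsilon/K$. So the Poisson risk tends to zero whenever $K\to\infty$, although possibly more slowly than any power.

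## 3 Lower bounds

The first result says when two laws for the records can be made indistinguishable by a limited number of mismatches. It does not involve the regression model.

**Theorem 2.** *Let $Q_+,Q_-$ be probability measures on a product of $L+1$ countable sets, and put $Q_0=(Q_++Q_-)/2$. Let $\Pi$ be a product probability measure such that*
$$Q_0\ge\gamma\Pi,\qquad Q_+-Q_-=2f\Pi,$$
*for some $\gamma>0$ and $f\in L^2(\Pi)$. Put $\Gamma=\sum_z\sqrt{Q_0(z)}$. There is $c=c(L,\gamma)>0$ such that, if*
$$\Gamma\|f\|\le c\alpha\qquad\text{and}\qquad\sum_{S\ne\emptyset}K_{|S|}\|f_S\|^2\le c, \tag{5}$$
*then suitable mechanisms make the linked files generated from $Q_+$ and $Q_-$ differ by at most $1/2$ in total variation. Norms are taken in $L^2(\Pi)$.*

To apply this, we need two regression models with different parameters whose marginals agree on any $\kappa+1$ files. By linear duality, the obstacle to constructing them is an unbiased function of low order. The second result shows that such a function exists only if a relation accounts for it.

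**Theorem 3.** *Assume (M1), and let $J\ge\tau\ge1$ be integers such that no relation satisfies $q\tau+v\le J$. For every sufficiently large $N$ there is $\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $|\eta_1-\eta_0|\le\varepsilon_0$, then the only function $f$ on $\{0,\dots,M\}\times U_N^J$ of order at most $J-\tau$ with*
$$\mathbf E_{\eta_1+\varepsilon(u_1+\dots+u_J)}f(y,u)=0\qquad\text{for all }u\in U_N^J$$
*is $f=0$. Here $y,u_1,\dots,u_J$ count as separate files.*

## 4 Comparison to the Lahiri–Larsen and penalized methods

For two files, Theorem 1 gives the rate $n^{-1}+\min\{\alpha^2,K^{-1}\}$. The order $1/K$ found in [2, §4] for the Lahiri–Larsen estimator is therefore optimal when $\alpha\gtrsim K^{-1/2}$. Below this threshold, an estimator that ignores the blocks is optimal. For fixed $d$ its squared error is of order $n^{-1}+\alpha^2$, compared with the bound $(1+k)\log n/n$ in [2, Theorem 1], which also covers the offsets estimated there. For any number of files, combining sparsity with blocking gains at most a constant factor over the better of our two estimators, whenever the bounds of Theorem 1 match.

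The rate $1/K$ survives a third file in every model considered, and any number of files under (M2). In Poisson, logistic and probit regression it is lost with the fourth file. Since this happens already under uniform shuffling, knowing the linkage distribution does not prevent it.

For $k<n$, our lower bounds use mechanisms that depend on the records. Faster rates may be possible if linkage errors are known to be non-informative, as assumed in [3, 5].

## 5 Conclusion

The cost of linking several files is governed by one integer, which depends on the number of files and on the response model. For binomial response it can be read off from the identities (1). Links that are almost interchangeable on correctly linked data, such as logit and probit, lead to different rates after linkage.

We have not tracked how the constants depend on $d$ and $L$. Other open cases include covariate distributions that vary between blocks, sample-to-register linkage, the exact subpolynomial factor for Poisson response, and general links without condition (C).

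## A Proof of Theorem 1

### A.1 Proof of Theorem 1 (a)

*Step 1: identification.* Put $\Psi(\beta)=\mathbf E\psi_\beta$. In each case the $i$-th coordinate satisfies
$$\mathbf E[\psi_{\beta,i}\mid x]=x_i\,\omega_i(x)\,x^\top(\beta^*-\beta)$$
for some weight $\omega_i$. Suppose that the weights all coincide and are at least $c$, or that all of them satisfy $|\omega_i-1|\le\sigma_{\min}/(2d)$. In either case (A) gives
$$\|\Psi(\beta)\|_2\ge c\|\beta-\beta^*\|_2\qquad\text{for }\|\beta\|_1\le B. \tag{6}$$
The first alternative holds under (M2), and under (M1) with $\tau_*=0$.

For (4), the conditional mean of the braces is $\varpi(e^{\eta^*-\eta_A})-\varpi(e^{\eta-\eta_A})$. So $\omega_i=w\varpi'(w)$ for some $w$ in a fixed compact subset of $(0,\infty)$. The Weierstrass theorem provides $\varpi$ for which the second alternative holds.

For (3), choose among the relations attaining $\tau_*$ one that minimizes $q+v$. Put
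$$\dot R(\eta)=\partial_t\mathbf E_tR(y,\eta)\big|_{t=\eta}.$$
We claim that this analytic function is not identically zero. Otherwise, differentiating (1) shows that $(\partial_\eta-\lambda_1)R$ also has mean zero. This operation increases no $v_a$, and it lowers $v_1$ or removes the first frequency. By minimality the result is zero, so $R=e^{\lambda_1\eta}c(y)$. Completeness of the binomial family gives $c=0$, a contradiction.

Let $\mathcal D$ be the zero set of $\dot R$. For $\eta_0\notin\mathcal D$, rescale $R$ so that $\dot R(\eta_0)=1$. Then
$$\omega_i=\operatorname{Re}\Big\{e^{-\sum_a\lambda_a\eta_{A_a}}\int_0^1\partial_t\mathbf E_tR(y,\eta)\big|_{t=\eta+s(\eta^*-\eta)}\,ds\Big\},$$
which tends to $1$ uniformly as $B\to0$. Choose $B_0$ so that the second alternative holds.

*Step 2: the block estimator.* Each coordinate of $\psi_\beta$ is a finite sum of terms $g(y)\phi_\beta(x^S)$ that involve at most $\kappa+2$ files. Here $g$ has a uniformly bounded moment of some order $p>2$, and $\phi$ is smooth in $(\beta,x^S)$ on a neighbourhood of its compact domain.

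Multiply $\phi_\beta$ by a smooth cutoff and expand it on $[-2,2]^{\dim x^S}$ in products of sines and cosines of the coordinates. By smoothness, the suprema over $\beta$ of the absolute coefficients are summable. Apply Proposition 1 to each product and use Minkowski's inequality. This gives a continuous estimate $\widehat\Psi$, depending only on the margins, with
$$\mathbf E\sup_\beta\|\widehat\Psi(\beta)-\Psi(\beta)\|_2^2\le C/K_{\kappa+2}.$$
Let $\widehat\beta$ minimize $\|\widehat\Psi\|_2$ over $\|\beta\|_1\le B$. Since $\Psi(\beta^*)=0$, we have $\|\Psi(\widehat\beta)\|_2\le2\sup_\beta\|\widehat\Psi-\Psi\|_2$. By (6), the risk is at most $C/K_{\kappa+2}$.

*Step 3: rare mismatches.* Now use $\psi_\beta=\pm x(\arctan y-\mathbf E_\eta\arctan y)$. Each model is an exponential family whose natural parameter has nonzero derivative in $\eta$, and $\operatorname{Cov}_\eta(\arctan y,y)>0$. With the appropriate sign, the first alternative in Step 1 holds.

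Estimate $\Psi$ by the average over the linked file. This differs from the average over the true records by at most $C\alpha$, uniformly in $\beta$. The expansion in Step 2 shows that the latter average has uniform mean squared error at most $C/n$. The resulting risk is at most $C(n^{-1}+\alpha^2)$. Taking the better of the two estimators proves (a). ∎

### A.2 Proof of Theorem 1 (b)

We use Le Cam's method. If two parameters at distance at least $\delta$ yield linked files within total variation $1/2$, then $\mathcal R\ge c\delta^2$. Further uniform shuffling cannot increase this distance, which gives the last sentence of the theorem.

Covariates not mentioned below are independent random signs with coefficient zero. The mechanisms ignore them, so they do not affect the total variation distance.

**The term $1/n$ and the case $\kappa=0$.** Let file 1 hold a random sign $z$ with coefficient $\pm\delta$, where $1/\delta$ is an integer. Put
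$$\bar p=\tfrac12(p_{\eta_0+\delta}+p_{\eta_0-\delta}),\qquad\Delta=(p_{\eta_0+\delta}-p_{\eta_0-\delta})/(2\bar p).$$
Since $\Delta$ is the hyperbolic tangent of half the log-likelihood ratio, $|\Delta(y)|\le1\wedge C\delta(1+|y|)$.

Let $\varrho(w\mid y)$ round $\Delta(y)$ without bias to a neighbouring point $w\in\delta\mathbb Z\cap[-1,1]$. Consider the joint densities
$$\tfrac12\bar p(y)\varrho(w\mid y)(1\pm wz).$$
Their $(y,z)$-marginals are the two regression models. The law of $y$ given $(w,z)$ depends neither on $z$ nor on the sign. A mechanism may therefore draw the $w_i$ from their conditional law and act on the pairs $(w_i,z_i)$ alone. The linked file is then obtained from the linked $(w,z)$-file by a kernel common to both signs.

The laws of $(w,z)$ are $(1\pm wz)\Pi$, where $\Pi$ is a product measure with $\mathbf Ew=0$ and $\mathbf Ew^2\le C\delta^2$. So $f=wz$ has a single Hoeffding component, on two files, and $\|f\|\le C\delta$. Cauchy–Schwarz with weights $1+(w/\delta)^2$ gives $\Gamma\le C$. Theorem 2 thus applies with $\delta\asymp\alpha\wedge K^{-1/2}$.

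Without any mismatches, the same pair with $\delta\asymp n^{-1/2}$ gives $\mathcal R\ge c/n$ in every model.

**A common construction for $\kappa\ge1$.** File 1 holds $z\in\{-1,1\}$, and the other $J=L-1$ covariate files hold the coordinates of $u\in U_N^J$. Let $P^\circ$ be uniform on $U_N^J$, and put $\eta(u)=\eta_0+\varepsilon\sum_lu_l$ with $\varepsilon\le B/(2L)$. For a signed measure $H$ with $|\delta H|\le P^\circ/2$, define
$$Q_\pm(y,z,u)=\tfrac12\{P^\circ(u)\pm\delta zH(u)\}\,p_{\eta(u)\pm\delta z}(y).$$
Both covariate laws dominate half the uniform law, under which the coordinates are independent and centered with variance at least $1/3$. So (A) holds for $\delta\le B/2$. Moreover,
$$Q_+-Q_-=\tfrac z2\Lambda,\qquad\Lambda=P^\circ(p_{\eta+\delta}-p_{\eta-\delta})+\delta H(p_{\eta+\delta}+p_{\eta-\delta}). \tag{7}$$
Marginals of this difference that omit file 1 vanish. Its marginals on $\kappa+1$ files are therefore controlled by the marginals of $\Lambda$ on $\kappa$ of the variables $y,u_1,\dots,u_J$.

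**Binomial response.** Choose $N$ and $\varepsilon$ from Theorem 3 with $\tau=\tau_*+1$, so that $J-\tau=\kappa$. On the finite-dimensional space of functions $g(y,u)$ of order at most $\kappa$, the map
$$g\mapsto\big(\mathbf E_{\eta(u)+\delta}g+\mathbf E_{\eta(u)-\delta}g\big)_{u\in U_N^J}$$
is injective at $\delta=0$. For small $\delta$, its adjoint therefore has a uniformly bounded right inverse. The first term of $\Lambda$ is $O(\delta)$, so some $H=O(1)$ makes $\Lambda$ annihilate all such $g$.

Apply Theorem 2 with $\Pi$ uniform. We have $\gamma\ge c$, $\Gamma\le C$, $\|f\|\le C\delta$, and $f_S=0$ for $|S|\le\kappa+1$. Hence (5) holds for $\delta=c(\alpha\wedge K_{\kappa+2}^{-1/2})$.

**Poisson response.** Here $J\ge2\kappa$. Let $D$ be the least positive integer with $D!\ge n_{\max}^{\kappa+1}$. Take $N=D+1$ and $\varepsilon=B/(2L)$. Constants below do not depend on $D$.

Let $\mu$ be uniform on $U_N$. For $1\le t\le D$, define a signed measure $\mu_t$ on $U_N$ by
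$$\int e^{t'\varepsilon u}\,d\mu_t=\mathbb I(t'=t)\int e^{t\varepsilon u}\,d\mu,\qquad0\le t'\le D.$$
Up to the factor $\int e^{t\varepsilon u}d\mu$, its weights are the coefficients of $w^t$ in the Lagrange polynomials with nodes $e^{\varepsilon u}$, $u\in U_N$. The denominators of these polynomials have absolute value at least $(c/D)^Di!(D-i)!\ge(c/2e)^D$. Hence $|\mu_t|\le C^D\mu$. Put
$$H_t=\sum_{I\subset\{1,\dots,J\},\ |I|\le\kappa-1}(\mu-\mu_t)^{\otimes I}\otimes\mu_t^{\otimes I^c},\qquad H=-\sum_{t=1}^D\frac{\tanh(t\delta)}{\delta}H_t.$$
Then $|H|\le C^DP^\circ$. The sum defining $H_t$, extended over all $I$, equals $P^\circ$. We obtain two facts.

- Every term of $e^{t\eta}(P^\circ-H_t)$ has at least $\kappa$ factors of total mass zero. So its marginals on $\kappa-1$ coordinates vanish.
- For $t'\ne t$ in $\{0,\dots,D\}$, every term of $e^{t'\eta}H_t$ has at least $J-\kappa+1>\kappa$ such factors. So its marginals on $\kappa$ coordinates vanish.

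Expand $p_\eta(y)=\sum_te^{t\eta}g_t(y)$, where $g_t(y)=(-1)^{t-y}/\{y!(t-y)!\}$ for $y\le t$ and $g_t(y)=0$ otherwise. Then
$$\Lambda=2\sum_{t\ge0}g_t(y)\Lambda_t(u),\qquad\Lambda_t=e^{t\eta}\{P^\circ\sinh(t\delta)+\delta H\cosh(t\delta)\}.$$
Summing $\Lambda$ over $y$ gives $2\delta H$, whose marginals on $\kappa$ coordinates vanish. In a marginal on $y$ and at most $\kappa-1$ coordinates, the two facts remove all terms with $t\le D$.

Let $\Pi$ be the product of the Poisson law $\Pi^0$ with mean $b=e^{\eta_0-B}$ and the uniform law of $(z,u)$. Then $\gamma\ge c$ and $\Gamma\le C^D$. We have $|\Lambda_t|\le\delta C^{D+t}P^\circ$ and
$$\sum_y\frac{g_t(y)^2}{\Pi^0(y)}\le e^b\frac{(1+1/b)^t}{t!}.$$
Since $\|f_S\|\le\|\mathbf E_\Pi[f\mid Z^S]\|$, it follows that
$$\|f\|\le\delta C^D,\qquad\|f_S\|\le\delta C^D/\sqrt{D!}\quad\text{for }|S|\le\kappa+1.$$
Also $K_{|S|}\le n\le n_{\max}^{\kappa+1}K_{\kappa+2}\le D!\,K_{\kappa+2}$. Thus (5) and the constraint on $H$ hold for
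$$\delta=cC^{-D}(\alpha\wedge K_{\kappa+2}^{-1/2}).$$
Finally, $(D-1)!\le n_{\max}^{\kappa+1}$ implies $C^{2D}\le C_\epsilon n_{\max}^\epsilon$. ∎

## B Proof of Theorem 2

In this section, constants depend only on $L$ and $\gamma$. Note that $f_\emptyset=0$.

**Lemma B.1.** *Let $W$ denote the margins of a block of size $m$. If $\|f\|^2+m\sum_{|S|=1}\|f_S\|^2\le c$, then the laws of $W$ under $Q_+$ and $Q_0$ satisfy*
$$\chi^2\big(\mathcal L_+(W)\,\|\,\mathcal L_0(W)\big)\le C\sum_Sm^{2-|S|}\|f_S\|^2.$$

*Proof.* First suppose that $Q_0=\Pi$, and allow $(1+f)\Pi$ to be a signed measure. Conditional expectation given $W$ is the operator $\mathsf A$ that averages over separate permutations of the files. The divergence equals $\|\sum_{j\ge1}\mathsf AF_j\|^2$, where
$$F_j=\sum_{|I|=j}\prod_{i\in I}f(Z_i).$$

For each file, choose an orthonormal basis whose element of index $0$ is the constant $1$. The product basis is indexed by $m\times(L+1)$ arrays $a$. The coefficients $c_a$ of $F_j$ vanish unless $a$ has exactly $j$ nonzero rows. Writing $|a|$ for the number of nonzero entries, we have
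$$\sum_ac_a^2t^{|a|}=\binom mj\Big(\sum_St^{|S|}\|f_S\|^2\Big)^j.$$

Let $O$ be an orbit of arrays under permutations within columns, and let $O_j$ be its members with exactly $j$ nonzero rows. By Cauchy–Schwarz,
$$\|\mathsf AF_j\|^2=\sum_O\frac{(\sum_{a\in O}c_a)^2}{|O|}\le\sum_O\frac{|O_j|}{|O|}\sum_{a\in O}c_a^2.$$
A random subset of $\{1,\dots,m\}$ of size $s$ lies in a given set of size $j$ with probability at most $(j/m)^s$. A union bound over such sets gives $|O_j|/|O|\le\binom mj(j/m)^{|a|}$ for $a\in O$. Using $\binom mj\le(em/j)^j$, we obtain
$$\|\mathsf AF_j\|^2\le(e^2b_j)^j,\qquad b_j=\sum_S(j/m)^{|S|-2}\|f_S\|^2.$$
The hypothesis gives $e^2b_j\le1/4$, and we also have $b_j\le j^{L-1}b_1$. Hence
$$\sum_j\|\mathsf AF_j\|\le e\sqrt{b_1}\sum_jj^{(L-1)/2}2^{1-j}\le C\sqrt{b_1},$$
which is the claim for $Q_0=\Pi$.

In general, write $Q_0=\gamma\Pi+(1-\gamma)Q'$, so that $Q_+=\gamma(1+f/\gamma)\Pi+(1-\gamma)Q'$. Condition on the number $m'\sim\mathrm{Bin}(m,\gamma)$ of records from the first component. Adding the remaining records is a Markov kernel common to both laws. Convexity and data processing for $\chi^2$ remain valid for a signed first argument, by Cauchy–Schwarz. The claim follows from the first case and the bound $\mathbf E[(m')^{2-s};\,m'\ge1]\le Cm^{2-s}$ for $1\le s\le L+1$. ∎

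We now construct a mechanism that brings the linked file from $Q_+$ within total variation $1/4$ of $Q_0^{\otimes n}$. The same construction applies to $Q_-$. Since $\Gamma\ge1$, $\alpha\le1$ and $K_1=n$, condition (5) makes Lemma B.1 applicable to every block.

Fix a block of size $m$. Let $T$ be its table of counts, with laws $\mu_+$ and $\mu_0$ under $Q_+$ and $Q_0$. Define $\tilde\mu$ by drawing $W$ under $\mu_+$ and then the table under $\mu_0(\cdot\mid W)$. Then $\chi^2(\tilde\mu\|\mu_0)$ is the divergence in Lemma B.1, and is at most $1$.

Couple $T\sim\mu_+$ and $\tilde T\sim\tilde\mu$ so that they have the same margins, using a maximal coupling given $W$. With $V(t)=\|t-mQ_0\|_1$, the triangle inequality gives
$$\mathbf E\|T-\tilde T\|_1\le\sum_t|\mu_+(t)-\tilde\mu(t)|\,V(t). \tag{8}$$
By Minkowski's inequality, $\mathbf E_{\mu_0}V^2\le m\Gamma^2$. Put $\theta^2=\chi^2(Q_+\|Q_0)\le\|f\|^2/\gamma$. There are two cases.

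- If $m\theta^2\le1$, both $\mu_+$ and $\tilde\mu$ have $\chi^2$-divergence at most $e^{m\theta^2}-1\le2m\theta^2$ from $\mu_0$. By Cauchy–Schwarz, (8) is at most $4\Gamma m\theta$.
- If $m\theta^2>1$, use $Q_+\le2Q_0$ to get $\mathbf E_{\mu_+}V\le m\theta+\Gamma\sqrt{2m}$. Cauchy–Schwarz gives $\mathbf E_{\tilde\mu}V\le\Gamma\sqrt{2m}$. Again (8) is at most $4\Gamma m\theta$.

The mechanism draws $\tilde T$ given $T$, independently across blocks. In each cell it keeps $T\wedge\tilde T$ records intact. Since the margins agree, the remaining $\|T-\tilde T\|_1/2$ records can be relinked to produce $\tilde T$. The rows of each block are then listed in random order.

The expected number of mismatches is at most $2\Gamma n\theta\le k/8$. If the number exceeds $k$, the mechanism leaves all records unchanged instead, which alters the law by at most $1/8$ in total variation. Without this modification, the $\chi^2$-divergence of the linked file from $Q_0^{\otimes n}$ is at most
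$$\exp\Big(C\sum_SK_{|S|}\|f_S\|^2\Big)-1.$$
For small $c$, this corresponds to total variation at most $1/8$. ∎

## C Proof of Theorem 3

Put $h_0=1$ and $\tau_0=\tau$. For $1\le y\le M$, put $h_y(t)=p_{\eta_0+t}(y)$ and $\tau_y=\tau+1$. Call a vector $a=(a_0,\dots,a_M)$ of formal power series in $u_1,\dots,u_J$ *admissible* if every monomial of $a_y$ omits at least $\tau_y$ variables. Define
$$\mathsf Ta=\sum_yh_y(u_1+\dots+u_J)\,a_y.$$

*Step 1: every coefficient of an admissible $a$ is a fixed finite linear combination of coefficients of $\mathsf Ta$.*

Let $\mathbb A=\mathbb C[\xi_1,\dots,\xi_J]$, with subring $\mathbb B=\mathbb C[\xi_2-\xi_1,\dots,\xi_J-\xi_1]$. The pairing
$$\langle g,a\rangle=\sum_y\big(g_y(\partial)a_y\big)(0)$$
identifies vectors of formal series with linear functionals on $\mathbb A^{M+1}$. Let $I_y$ be the ideal generated by the products $\prod_{l\in S}\xi_l$ with $|S|=J-\tau_y+1$. Then $a$ is admissible if and only if it annihilates $\bigoplus_yI_y$.

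For $j\ge0$, put
$$m_j=\Big(\sum_{i\le j}\binom jih_y^{(j-i)}(0)\,\xi_1^i\Big)_{0\le y\le M}.$$
For $b\in\mathbb B$, the operator $b(\partial)$ commutes with multiplication by functions of $u_1+\dots+u_J$. Hence
$$\langle bm_j,a\rangle=\big(b(\partial)\partial_1^j\,\mathsf Ta\big)(0).$$
It therefore suffices to show that the $\mathbb B$-module
$$\mathcal N=\mathbb A^{M+1}\Big/\Big(\bigoplus_yI_y+\sum_j\mathbb Bm_j\Big)$$
is zero.

Each $I_y$ contains $\xi_1\cdots\xi_J$, which is monic in $\xi_1$ over $\mathbb B$. So $\mathcal N$ is finitely generated over $\mathbb B$. If $\mathcal N\neq0$, it has a simple quotient. By Hilbert's Nullstellensatz this quotient is $\mathbb C$, with each $\xi_l-\xi_1$ acting as a scalar $\zeta_l$, where $\zeta_1=0$.

The quotient map is a nonzero admissible $a$ with $\mathsf Ta=0$ and $(\partial_l-\partial_1)a=\zeta_la$ for all $l$. Consequently
$$a_y=e^{\zeta^\top u}\varphi_y(u_1+\dots+u_J)$$
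for formal series $\varphi_y(t)$.

Admissibility says that $\prod_{l\in S}(\partial_t+\zeta_l)\varphi_y=0$ whenever $|S|=J-\tau_y+1$. Thus $\varphi_y$ is annihilated by the greatest common divisor of these operators, which is
$$\prod_\lambda(\partial_t-\lambda)^{(s_\lambda-\tau_y+1)\vee0},\qquad s_\lambda=\#\{l:\zeta_l=-\lambda\}.$$
So $\varphi_y$ is a sum of terms $e^{\lambda t}$ times a polynomial of degree at most $s_\lambda-\tau_y$. Put
$$R(y,\eta_0+t)=\varphi_0(t)+\mathbb I(y\ge1)\varphi_y(t).$$
This function is nonzero. Its mean $\sum_yh_y(t)\varphi_y(t)$ is analytic with vanishing Taylor series, and hence vanishes identically. So $R$ is a relation whose frequency $\lambda$ has $v_\lambda\le s_\lambda-\tau$. It follows that $q\tau+v\le\sum_\lambda s_\lambda=J$, contrary to the hypothesis.

*Step 2: truncation.* We claim the following for all large $N$. If $a$ is admissible, has degree less than $N$ in each variable, and satisfies $\mathsf Ta\equiv0$ modulo $(u_1^N,\dots,u_J^N)$, then $a=0$.

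We use induction on $J$ with $\tau$ fixed. The hypothesis of the theorem passes to smaller $J$, and for $J<\tau$ only $a=0$ is admissible. Let $N_0\ge1$ work for all smaller numbers of variables. By Step 1, for large $N\geq N_0$ the vector $a$ contains no monomial whose exponents are all less than $N_0$.

Suppose that $a\ne0$. For each monomial $u^\sigma$ of $a$, the set $I(\sigma)=\{l:\sigma_l\ge N_0\}$ is nonempty. Choose $\sigma$ to minimize $\sum_{l\in I(\sigma)}\sigma_l$, and put $I=I(\sigma)$. Let $a'$ be the coefficient of $u_I^{\sigma_I}$ in $a$, reduced modulo $(u_l^{N_0}:l\notin I)$. Then $a'$ is nonzero, and it is admissible in the variables outside $I$.

By minimality, the coefficient of every proper divisor of $u_I^{\sigma_I}$ vanishes after the same reduction. Extracting the coefficient of $u_I^{\sigma_I}$ from $\mathsf Ta$ therefore gives $\mathsf Ta'\equiv0$ modulo $(u_l^{N_0}:l\notin I)$, with $\mathsf T$ now formed in the variables outside $I$. This contradicts the choice of $N_0$.

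*Step 3: passage to a grid.* Given $f$ as in the theorem, interpolate $f(0,\cdot)$ and $f(y,\cdot)-f(0,\cdot)$ on the scaled grid $(\varepsilon U_N)^J$ by polynomials $a_0$ and $a_y$ of degree less than $N$ in each variable. The bound on the order of $f$ makes $a$ admissible.

Let $\mathsf T_{\varepsilon,\eta_1}a$ be the interpolant, on the same grid, of $\sum_yh_y(\eta_1-\eta_0+\sum_lu_l)a_y$. The condition on $f$ says that $\mathsf T_{\varepsilon,\eta_1}a=0$.

As $(\varepsilon,\eta_1)\to(0,\eta_0)$, divided differences converge to Taylor coefficients. So $\mathsf T_{\varepsilon,\eta_1}$ converges to the truncated map of Step 2. That map is injective on a finite-dimensional space, and injectivity is an open condition. ∎

## D Proofs of the remaining results

### D.1 Proof of Proposition 1

For $A\subset S$, let $c_A$ be the joint cumulant of $(g_l)_{l\in A}$. These cumulants lie in a known bounded interval, and we truncate their estimates to it. The product moment is a polynomial in them. It therefore suffices to estimate each $c_A$ with $L^2$-error $CK_{|A|}^{-1/2}$.

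We use induction on $s=|A|$. For $s=1$, take the overall mean $\bar g_l$. For $s\ge2$, put
$$Y_{jl}=\sum_{i\in G_j}\big(g_l(Z_i^l)-\mathbf Eg_l\big),$$
and define $\widehat Y_{jl}$ with $\bar g_l$ in place of $\mathbf Eg_l$. The moment–cumulant formula gives
$$\mathbf E\prod_{l\in A}Y_{jl}=n_jc_A+\sum_{\mathcal P}n_j^{|\mathcal P|}\prod_{A'\in\mathcal P}c_{A'},$$
where $\mathcal P$ ranges over partitions of $A$ into at least two parts, each of size at least two. Take the truncated value of
$$\frac1{K_s}\sum_jn_j^{1-s}\prod_{l\in A}\widehat Y_{jl}-\sum_{\mathcal P}\frac{K_{s+1-|\mathcal P|}}{K_s}\prod_{A'\in\mathcal P}\widehat c_{A'}.$$

The Marcinkiewicz–Zygmund and Hölder inequalities give
$$\Big\|\prod_lY_{jl}\Big\|_{L^2}\le Cn_j^{s/2},\qquad\Big\|\prod_l\widehat Y_{jl}-\prod_lY_{jl}\Big\|_{L^2}\le Cn_j^{s/2}\sqrt{n_j/n}.$$
By independence of the blocks, the first term of the estimator, formed with $Y$ in place of $\widehat Y$, has variance at most $C/K_s$. By Cauchy–Schwarz, replacing $Y$ with $\widehat Y$ costs at most
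$$CK_s^{-1}\sum_jn_j^{1-s/2}\sqrt{n_j/n}\le CK_s^{-1/2}.$$

Finally, if $|\mathcal P|=t+1$, every part has size at most $s-2t$. By induction, the corresponding error is at most $CK_{s-t}K_s^{-1}K_{s-2t}^{-1/2}$. This is at most $CK_s^{-1/2}$, because $K_{s-t}^2\le K_sK_{s-2t}$. ∎

### D.2 Proof of Corollary 1

(a) Only the binomial rows need proof. A relation yields an identity $\sum_{j=0}^Mb_j(\eta)h(\eta)^j=0$ with exponential polynomials $b_j$, not all zero.

For the probit link, the first nonzero $b_j$ would decay faster than every exponential as $\eta\to-\infty$. Its Laplace transform over the negative half-line would then be entire. But this transform is a nonzero rational function vanishing at infinity, so there is no relation. For the complementary log-log link, apply the same argument to $1-h$ at $+\infty$.

For the logit link, $q=1$ would make $e^\eta$ algebraic, so $q\ge2$. If $v=1$, exactly one coefficient $c(y)$ depends on $y$, and (1) makes $\mathbf E_\eta c(y)$ entire. But this mean is a nonconstant polynomial in $h$, which has poles. So $v\ge2$.

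Thus $y-(M-y)e^\eta$ is optimal, and $\tau_*=\lfloor(L-3)/2\rfloor$ for $L\geq3$. For this relation $\dot R=Mh'(\eta)(1+e^\eta)>0$, so $\mathcal D$ is empty.

(b) If $q_*<\infty$, one fixed relation gives $\tau_*\ge L/q_*-O(1)$, while always $\tau_*\le L/q_*$. If $q_*=\infty$, then $\tau_*=0$. The identity link has $q_*=1$ and the probit link has $q_*=\infty$.

For $j\ge1$, take $M=1$ and $h=\{e^\eta/(1+e^\eta)\}^j$. The relation $y(1+e^\eta)^j-e^{j\eta}$ has $j+1$ frequencies. In any relation, the coefficient of $y$ is a nonzero function $F=\sum_{a\le q'}r_a(\eta)e^{\lambda_a\eta}$, with $q'\le q$ and nonzero polynomials $r_a$, such that $Fh$ is entire. So $F$ has a zero of order at least $j$ at each odd multiple of $\mathrm i\pi$. On the other hand,
$$F^{(i)}(\eta)=\sum_ar_a(\eta)e^{\lambda_a\eta}\{\lambda_a^i+O(1/|\eta|)\}.$$
Since the Vandermonde matrix is invertible, $F,\dots,F^{(q'-1)}$ have no common zero for large $|\eta|$. Hence $q\ge j+1$, and $q_*=j+1$.

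(c) For $M=1$, a relation with one frequency exists exactly when $h$ is rational. Otherwise $q\ge2$ and $v\ge1$, so $\tau_*\le\lfloor(L-2)/2\rfloor$ for $L\ge2$. ∎

### D.3 Proof of Proposition 2

*Upper bound.* Fix a set $A$ of $\lfloor L/2\rfloor$ covariate files and take
$$\psi_\beta=x\{ye^{-\eta_A}-(M-y)e^{\eta-\eta_A}\}.$$
Its order is at most $\lceil L/2\rceil+2$. Its conditional mean is $xMe^{-\eta_A}(e^{\eta^*}-e^\eta)/(1+e^{\eta^*})$, so the first alternative in Appendix A.1 holds for every $B$.

*Lower bound.* Put $\tau=(L-3)/2$ and $r=L-\tau$. Logistic relations have $q,v\ge2$, so Theorem 3 applies to both $(L-2,\tau)$ and $(L,\tau+1)$. Fix a common $N$ and $\varepsilon_0$, and take $\varepsilon=(\varepsilon_0/2)\wedge B/(2L)$.

Let file $l$ hold $(u_l,z_l/N')$, where $u_l\in U_N$ and $z_l\in\{-N',\dots,N'\}$. Put
$$\eta=\eta_0+\varepsilon\sum_lu_l,\qquad\ell=\sum_lz_l-\tfrac12.$$
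Call $g$ *unbiased* if $\mathbf E_\eta g=0$ at all grid points. Then $g=b\,(y-h(\eta))$ for a unique function $b$ of the covariates. We claim that, for large $N'$, an unbiased $g$ of order at most $r$ with $b\ell\ge0$ must vanish.

A mixed difference of $g$ in $z_l$ and $z_{l'}$ is unbiased. After fixing $z,u_l,u_{l'}$, it has order at most $r-2$ in the remaining variables, so it vanishes by Theorem 3. Hence $g$ is additive in $z$, and we may write $b=\sum_lb_l(u,z_l)$.

Put $a_l(u)=b_l(u,N')-b_l(u,-N')$. Then $a_l$ belongs to the space $\mathcal V_l$ of functions $a(u)$ such that all Hoeffding components $S$ of $a\,(y-h(\eta))$ satisfy $|S\setminus\{l\}|\le r-1$.

If $a\in\bigcap_l\mathcal V_l$, each component has size at most $r<L$. It therefore misses some covariate file, and so has size at most $r-1$. By Theorem 3, $a=0$. Equivalence of norms on $\prod_l\mathcal V_l$ now gives
$$\max_l\|a_l\|_\infty\le C_1\max_{l,l'}\|a_l-a_{l'}\|_\infty, \tag{9}$$
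with $C_1$ independent of $N'$.

Fix $u$. Comparing neighbouring points on either side of $\ell=0$ shows that each $b_l$ is nondecreasing in $z_l$. Next compare $(N',-N',j+1,-j,0,\dots,0)$, where $\ell>0$, with $(-N',N',j,-j,0,\dots,0)$, where $\ell<0$. This gives
$$a_2-a_1\le b_3(u,j+1)-b_3(u,j).$$
Averaging over $-N'\le j<N'$ yields $a_2-a_1\le a_3/(2N')$. The same holds for any three distinct files.

For $2N'>C_1$, inequality (9) forces all $a_l$ to vanish. Then $b$ is constant in $z$. Since $\ell$ takes both signs, $b=0$, which proves the claim.

Stiemke's lemma states that a subspace meeting the nonnegative orthant only in zero is orthogonal to a strictly positive vector. So there are weights $P_0>0$ on the grid with $\sum P_0b\ell=0$ for every unbiased $g$ of order at most $r$. Define a probability measure
$$P_+\propto P_0\,\frac{\delta\ell}{h(\eta+\delta\ell)-h(\eta)},\qquad\text{and put}\quad Q_+=P_+\,p_{\eta+\delta\ell}.$$
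The weights of $P_+$ stay bounded below as $\delta\to0$.

On functions of order at most $r$, the functional $Q_+-P_+p_\eta$ has norm $O(\delta)$ and vanishes on the unbiased functions. It therefore equals $\delta Hp_\eta$ on this space, for some signed measure $H=O(1)$. Put $Q_-=(P_++\delta H)p_\eta$.

For small $\delta$, both $Q_+$ and $Q_-$ are probability measures with weights bounded below, and their marginals on any $r$ files agree. They satisfy (A) for sufficiently small $\sigma_{\min}$, and their parameters are at distance at least $\delta$. Theorem 2 applies with $\Pi$ uniform and $\delta=c(\alpha\wedge K_{r+1}^{-1/2})$. Since $K_{r+1}=\sum_jn_j^{-\lceil L/2\rceil}$, this together with $\mathcal R\ge c/n$ proves the lower bound. ∎
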